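# Near-Linear Time Algorithms for k-means with Exactly z Outliers on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the k-means with outliers problem, one chooses $k$ centers and discards $z$ points so as to minimize the cost of the remaining points. The known constant approximations that respect both budgets take large polynomial time, and the known near-linear time algorithms exceed at least one budget. We show that on graphs neither concession is needed. For the shortest-path metric of any graph with $m$ edges, we compute an $O(1)$-approximate solution with at most $k$ centers and exactly $z$ outliers in time $m\log^{O(1)}m$. This time does not depend on $k$, $z$ or the aspect ratio. The same holds for k-median and k-center with outliers.

These results follow from a reduction valid in every metric space: it suffices to assign all points to approximately nearest members of $O(\log^7N)$ adaptively chosen sets, where $N$ is the number of points. For polynomially bounded integer edge lengths, the reduction also gives parallel algorithms with near-linear work and polylogarithmic depth.

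## 1. Introduction

A few remote points can determine the optimum of a clustering objective. Charikar et al. (2001) therefore proposed allowing a solution to leave a prescribed number of points unserved.

**The k-means with outliers.** We are given a set $X$ of $n$ clients and a set $Y$ of candidate centers in a metric space, and integers $1\le k\le n$ and $0\le z<n$. For a fixed $p\ge1$, the cost of $S\subseteq Y$ is the sum of the $n-z$ smallest values $d(x,S)^p$, $x\in X$. The goal is to minimize this cost subject to $|S|\le k$. The case $p=2$ is k-means and $p=1$ is k-median. In k-center, the cost is the $(n-z)$-th smallest distance.

We call an approximation *true* if it exceeds neither $k$ nor $z$. Charikar et al. (2001) gave a true 3-approximation for k-center. Chen (2008) gave the first true constant approximation for k-median. Krishnaswamy et al. (2018) obtained $7.081+\epsilon$ for k-median and $53.002+\epsilon$ for k-means by iterative LP rounding. Gupta et al. (2021) improved the first ratio, and a recent combinatorial algorithm improves the second to $9+\epsilon$ (arXiv:2612.26117). To our knowledge, none of these algorithms has a near-linear time implementation on sparse graphs.

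The fast algorithms relax the budgets. In $\mathbb R^D$, Grunau and Rozhoň (2022) obtain ratio $O(1/\epsilon)$ with $(1+\epsilon)z$ outliers. Huang et al. (2024), the starting point of this paper, use trimmed sampling to remove the aspect ratio $\Delta$ from the leading term of the running time. They also discard $(1+\epsilon)z$ points unless all optimal clusters are large. On graphs, the fast k-center algorithms of Forster et al. (2026) discard extra outliers as well. Without outliers, Thorup (2005) gave near-linear time constant approximations for k-median and k-center on graphs.

The usual reason given for extra outliers is that true approximation needs $\Omega(z^2)$ distance probes (Grunau & Rozhoň, 2022). On this basis, Huang et al. (2024) regard $(1+\epsilon)z$ outliers as the limit for near-linear time. That bound, however, measures the cost of finding near neighbors in an unstructured metric. We show that finding near neighbors is the only obstacle.

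**Theorem 1.1.** *Fix $p\ge1$. Let $X$ and $Y$ be vertex sets in a connected undirected graph with $m$ edges and arbitrary nonnegative lengths. A randomized algorithm running in time $m\log^{O(1)}m$ returns, with high probability, an $O(1)$-approximate solution with at most $k$ centers and exactly $z$ outliers. The same holds for k-center with outliers.*

Put $M=X\cup Y$ and $N=|M|$. A *$c$-approximate assignment query* takes a nonempty set $A\subseteq M$. For every $v\in M$ it returns a point $\pi(v)\in A$ and an estimate $\delta(v)$ such that
$$d(v,\pi(v))\le\delta(v)\le c\,d(v,A).$$
On a graph, one run of Dijkstra's algorithm answers such a query with $c=1$.

**Theorem 1.2.** *Fix $p,c\ge1$. In any metric space, a true $O(1)$-approximation can be computed with high probability using $O(\log^7N)$ $c$-approximate assignment queries and $N\log^{O(1)}N$ further operations. These operations have polylogarithmic parallel depth. The same holds for k-center with outliers.*

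**Theorem 1.3.** *If the edge lengths are polynomially bounded positive integers, the guarantees of Theorem 1.1 can be achieved with $m\log^{O(1)}m$ work and $\log^{O(1)}m$ depth.*

*Table 1. Results for k-means with outliers. The notation $\tilde O$ hides polylogarithmic factors in the input size.*

| Result | Space | Ratio | Centers | Outliers | Time |
|---|---|---|---|---|---|
| Krishnaswamy et al. (2018) | metric | $53.002+\epsilon$ | $k$ | $z$ | polynomial |
| arXiv:2612.26117 | metric | $9+\epsilon$ | $k$ | $z$ | polynomial |
| Grunau & Rozhoň (2022) | $\mathbb R^D$ | $O(1/\epsilon)$ | $k$ | $(1+\epsilon)z$ | $\tilde O(nDk\log\Delta/\epsilon^2)$ |
| Huang et al. (2024) | $\mathbb R^D$ | $4$ | $O(k/\epsilon)$ | $(1+\epsilon)z$ | $O(nDk\log\log n/\epsilon^2)$ |
| **This paper** | graph | $O(1)$ | $k$ | $z$ | $\tilde O(m)$ |
| **This paper** | metric | $O(1)$ | $k$ | $z$ | $\tilde O(N)$ and $O(\log^7N)$ queries |

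The proof addresses two difficulties. First, sampling estimates the number of clients in a ball only approximately, while the outlier budget is exact. We observe that a ball of borderline size is either near another dense ball or isolated. In the first case, the two together pay for one center with room to spare. In the second, its neighborhood is private and can be counted exactly. This leads to a solution with $k+6$ centers and $z$ outliers.

Second, the extra centers must be removed without the enumeration used by Li and Svensson (2016). It suffices to treat instances whose optimum increases sharply when one center is removed. We prove that such an instance has a good solution consisting of $k$ cells of one computable partition, together with clients borrowed from a single further cell. A solution of this form can be found by sorting and binary search.

Several ingredients come from earlier work:

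- The radii of Section 3.1 are those of Mettu and Plaxton (2003).
- The sampling primitives adapt Cohen (1997) and Luby (1986).
- The Lagrangian relaxation and the merging of solutions follow Jain and Vazirani (2001), Charikar et al. (2001) and Chen (2008).
- The stability condition is that of Ostrovsky et al. (2006). Cohen-Addad et al. (2025) combine a pseudo-approximation with an algorithm for stable instances for ordinary k-median.

The main new steps are Lemmas 3.2 and 3.5.

## 2. Preliminaries

We write $d$ for the unsquared distance and allow distinct points at distance zero. The ball $B(v,r)$ is the set of *clients* within distance $r$ of $v$. Let $OPT_j$ be the optimum with $j$ centers and $z$ outliers, and put $OPT_0=\infty$.

We write $A\lesssim A'$ if $A\le CA'$ for a constant $C$ depending only on $p$ and $c$. We use $(u+v)^p\le2^{p-1}(u^p+v^p)$ freely. Arithmetic and elementary functions have unit cost. Each randomized subroutine fails with probability at most $N^{-C}$, for any desired constant $C$. There are polylogarithmically many calls, so we assume that all succeed.

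A *partial solution* is a pair $(S,w)$ with $S\subseteq Y$ and $w\in[0,1]^X$, where $w=0$ if $S=\emptyset$. Its size is $|S|$, and
$$\mathrm{out}=n-\sum_xw(x),\qquad \mathrm{cost}=\sum_xw(x)\,d(x,S)^p.$$
If $\mathrm{out}\le z+\frac12$, then the cost of $S$ with exactly $z$ outliers is at most $2\,\mathrm{cost}$. Indeed, the cheapest such $w$ takes the $n-z-1$ nearest clients and half of the next one. A *mixture* is a probability distribution on solutions.

**Lemma 2.1.** *Each of the following tasks takes $O(\log^3N)$ queries.*

1. **Foreign neighbor.** *Given a set partitioned into at least two classes, find for each point a $c$-approximate nearest point of another class, with its estimate.*
2. **Ball test $(r,\theta,\epsilon)$.** *For a constant $\epsilon\in(0,1]$, accept every $v\in Y$ with $|B(v,r)|\ge(1+\epsilon)\theta$ and no $v$ with $|B(v,cr)|<\theta$.*
3. **$r$-net.** *Given $A$, find $F\subseteq A$ with pairwise distances greater than $r$, such that every point of $A$ is within $c^2r$ of $F$.*
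4. **$R$-grouping.** *Partition $F$ into isolated points, each farther than $R$ from the rest of $F$, and groups of at least two points with diameter at most $3cR$.*
5. **$t$-links.** *Given $F$, find $O(|F|)$ pairs, each at distance at most $ct$, such that any two points of $F$ within distance $t$ are joined by a path of these pairs.*
6. **Scales.** *Find at most $2N$ numbers such that, for every positive distance $t$ in $M$, one of them lies in $[t/(8N),2ct]$.*

**Lemma 2.2.** *Let $B>0$, $\eta\ge0$ and $\mu_1\ge B/n$. Suppose that for each $\mu\in[B/n,\mu_1]$ a procedure returns an object with values $u,h$ satisfying $u+\mu h\le B$ and $|h|\le n$. Suppose also that $h\le\eta$ when $\mu=\mu_1$. Then $O(\log(2n\mu_1/B))$ calls give a mixture of two objects with $\mathbb Eh\le\eta$ and $\mathbb Eu\le2B$.*

**Lemma 2.3.** *Given $q=O(1)$ affine functions on $[0,1]^E$ and a point $y$, one can find, with linear work and logarithmic depth, a point with the same function values and at most $q$ fractional coordinates.*

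## 3. Near-Linear Time Algorithms for k-means with Outliers

Throughout this section, $U>0$ is a guess with $OPT_k\le U$. The proof of Theorem 1.2 finds a suitable guess in $O(\log N)$ trials, whatever the aspect ratio. All proofs are in Appendix B. We use the constants
$$a=3c^3,\qquad L=12ca,\qquad b=13c^3a,\qquad g=4cb.$$

### 3.1. The Core-Sampling Algorithm

Given a price $f$ for a center, Algorithm 1 finds well-separated candidates called *sites*. Each site has a *core* of nearby clients that is large enough to justify this price.

**Algorithm 1** Core-Sampling$(f,\epsilon)$

1. Let $r_i^p=(1+\epsilon/3)^if/(2n)$ for $i=0,1,\dots$, ending when $r_i^p\ge2nf$. Run the ball tests $(r_i,f/r_i^p,\epsilon/3)$. Let $\rho(v)$ be the least $r_i$ at which $v$ is accepted, if there is one.
2. Start with $V=\emptyset$. For each $r_i$ in increasing order, take the candidates with $\rho(v)=r_i$ whose estimated distance to $V$ exceeds $cLr_i$ (all of them if $V=\emptyset$). Add an $Lr_i$-net of these candidates to $V$.
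3. If $V=\emptyset$, return no sites. Otherwise query $V$, and let $Q_v=\{x\in X:\pi(x)=v,\ \delta(x)\le c^2\rho(v)\}$.
4. Repeat $O(\log N)$ times: draw a uniform point from each $Q_v$, query the set of drawn points, and give the point drawn from $Q_v$ the score $\sum_{x\in Q_v}\delta(x)^p$. Let $x_v$ be the point of least score from $Q_v$.
5. Query $Y$. For each $v\in V$, return the site $s=\pi(x_v)$ with radius $r_s=\rho(v)$ and core $Q_s=Q_v$.

**Lemma 3.1.** *For a constant $\epsilon\in(0,1]$, Algorithm 1 uses $O(\log^4N)$ queries and its sites have the following properties.*

- **(P1)** *$Q_s\subseteq B(s,ar_s)$ and $|Q_s|\ge f/r_s^p$.*
- **(P2)** *Distinct sites satisfy $d(s,t)>10ca\max\{r_s,r_t\}$.*
- **(P3)** *If $v\in Y$ and $d(v,X)^p\le nf$, then $\rho(v)$ is defined and $|B(v,\rho(v)/2)|\le(1+\epsilon)f/\rho(v)^p$. Moreover, some site $s(v)$ has $r_{s(v)}\le\rho(v)$ and $d(v,s(v))\le b\rho(v)$.*
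- **(P4)** *For every site $s$ and every $v\in Y$, $|Q_s|\,d(s,v)^p\lesssim\sum_{x\in Q_s}d(x,v)^p$.*

By (P1) and (P2), the cores are nonempty and disjoint, so there are at most $n$ sites. Also, a query on any set of sites containing $s$ assigns all of $Q_s$ to $s$.

### 3.2. The Pair-or-Count Algorithm

We now charge $f$ for each center and $\lambda$ for each discarded client. The distance cost may be approximated, but no factor may be lost on these two charges. Below, $\Gamma$ is a sufficiently large constant.

**Algorithm 2** Pair-or-Count$(f,\lambda)$

1. Run Core-Sampling$(f,1/3)$. Put $T=(4\lambda/3)^{1/p}$ and $R=c(b+1)T$. Let $F$ be the set of sites with $r_s\le T$. Call a site *safe* if $r_s^p\le\lambda/2$. If $F=\emptyset$, return the empty solution.
2. Query $F$. The *cell* of $s$ consists of the clients with $\pi(x)=s$ and $\delta(x)\le R$.
3. Compute a $3R$-grouping of $F$. In each group open all safe sites, or one arbitrary site if none is safe. Serve all cells of the group.
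4. Open an isolated site and serve its cell $A$ if and only if $f+\Gamma^{-1}\sum_{x\in A}\delta(x)^p\le\lambda|A|$.
5. Discard all other clients.

**Lemma 3.2.** *If $f\ge U/n$ and $\lambda>0$, the output of Algorithm 2 satisfies*
$$\mathrm{cost}/\Gamma+f(|S|-k)+\lambda(\mathrm{out}-z)\le2^pU.$$

Searching over $f$ and $\lambda$ gives a mixture of four solutions that meets both budgets on average, up to half an outlier. The next lemma turns it into one solution.

**Lemma 3.3.** *Given a mixture of two partial solutions, $O(1)$ queries suffice to find a partial solution with size at most $\mathbb E|S|+3$, with $\mathrm{out}=\mathbb E\,\mathrm{out}$, and with cost $\lesssim\mathbb E\,\mathrm{cost}$.*

**Lemma 3.4.** *With $O(\log^6N)$ queries one can find at most $k+6$ centers whose cost with $z$ outliers is $\lesssim U$.*

### 3.3. The Center Reduction Algorithm

If $OPT_{k-6}\lesssim U$, we apply Lemma 3.4 with $k-6$ in place of $k$. Otherwise, one of the last six centers causes a large drop in the optimum. To handle this case, set
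$$\epsilon=\frac1{11(2cg^2)^p},\qquad f=\frac{2^pU}{\epsilon},\qquad \kappa=2^p\Bigl(1+2(10g)^p\frac fU\Bigr).$$
Both $\epsilon$ and $\kappa$ are constants. Call $(k,U)$ *stable* if $OPT_k\le U$ and $OPT_{k-1}>\kappa U$.

Let $F$ be the set of sites of Core-Sampling$(f,\epsilon)$. One query on $F$ partitions all clients into *cells*. Compute $t$-links on $F$ for $t=2^i(f/n)^{1/p}$, $i=0,1,\dots$, ending when $t^p\ge4f$. Give each $t$-link the length $\ell=ct$ and the *bonus* $f/\ell^p$.

A *configuration* consists of:

- a set $G$ of exactly $k$ sites;
- masses $w(x)\in[0,1]$ on the clients in their cells;
- at most one link, which must have exactly one endpoint in $G$.

Its *value* is $\sum_xw(x)$ plus the bonus of its link. Its *price* is $\sum_xw(x)\delta(x)^p$.

The bonus counts clients that can actually be served. Suppose the link joins $s\in G$ to $t\notin G$. The core $Q_t$ is unused, and by (P1) and (P2) it has at least $f/\ell^p$ clients, all within $2\ell$ of $s$. Thus every configuration yields a partial solution with $k$ centers and
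$$\mathrm{out}=n-\text{value},\qquad \mathrm{cost}\le\text{price}+2^pf.\tag{1}$$

**Lemma 3.5.** *There is a constant $C_1$ such that, if $(k,U)$ is stable, some configuration has value at least $n-z-\frac14$ and price at most $W=C_1U$.*

**Algorithm 3** Center-Reduction$(k,U)$

1. Compute the sites, cells and links above. Sort each cell by $\delta$, and keep its longest fractional prefix of price at most $W$.
2. For a multiplier $\mu$, find a configuration on these prefixes that maximizes $\mu\cdot\text{value}-\text{price}$. Search over $\mu\in[W/n,4W]$ using Lemma 2.2, obtaining a mixture of two configurations.
3. Round the mixture using Lemma 2.3, treating all exchanges that involve an endpoint of either link as one choice. Return the resulting $k$ sites.

**Lemma 3.6.** *If $(k,U)$ is stable, Algorithm 3 uses $O(\log^4N)$ queries and returns $k$ centers whose cost with $z$ outliers is $\lesssim U$.*

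For k-center, a single scale suffices and no center reduction is needed.

**Lemma 3.7.** *Suppose $r>0$ and $k$ balls of radius $r$ centered in $Y$ cover at least $n-z$ clients. With $O(\log^4N)$ queries one can find at most $k$ centers that cover at least $n-z$ clients within radius $O(r)$.*

## 4. Conclusion

Constant-factor clustering with exact budgets reduces to polylogarithmically many nearest-center assignments, and so takes near-linear time on graphs. The result is theoretical. We have not optimized the approximation constant or the logarithmic factors, both of which are large, and we report no experiments. Obtaining a small ratio or a deterministic algorithm within the same time remains open.

## References

- *A combinatorial (9+ε)-approximation for k-means with outliers.* arXiv:2612.26117, 2026.
- Charikar, M., Khuller, S., Mount, D. M., and Narasimhan, G. Algorithms for facility location problems with outliers. *SODA*, 2001.
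- Chen, K. A constant factor approximation algorithm for k-median clustering with outliers. *SODA*, 2008.
- Cohen, E. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.
- Cohen-Addad, V., Grandoni, F., Lee, E., Schwiegelshohn, C., and Svensson, O. A (2+ε)-approximation algorithm for metric k-median. *STOC*, 2025.
- Forster, S., Nazari, Y., Rao K. N., R., and Skarlatos, A. Faster randomized and deterministic k-clustering on graphs. arXiv:2607.07615, 2026.
- Grunau, C. and Rozhoň, V. Adapting k-means algorithms for outliers. *ICML*, 2022.
- Gupta, A., Moseley, B., and Zhou, R. Structural iterative rounding for generalized k-median problems. *ICALP*, 2021.
- Har-Peled, S., Indyk, P., and Motwani, R. Approximate nearest neighbor: Towards removing the curse of dimensionality. *Theory of Computing*, 2012.
- Huang, J., Feng, Q., Huang, Z., Xu, J., and Wang, J. Near-linear time approximation algorithms for k-means with outliers. *ICML*, 2024.
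- Jain, K. and Vazirani, V. V. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *JACM*, 2001.
- Krishnaswamy, R., Li, S., and Sandeep, S. Constant approximation for k-median and k-means with outliers via iterative rounding. *STOC*, 2018.
- Li, S. and Svensson, O. Approximating k-median via pseudo-approximation. *SIAM J. Comput.*, 2016.
- Luby, M. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.*, 1986.
- Mettu, R. R. and Plaxton, C. G. The online median problem. *SIAM J. Comput.*, 2003.
- Ostrovsky, R., Rabani, Y., Schulman, L. J., and Swamy, C. The effectiveness of Lloyd-type methods for the k-means problem. *FOCS*, 2006.
- Rozhoň, V., Grunau, C., Haeupler, B., Zuzic, G., and Li, J. Undirected (1+ε)-shortest paths via minor-aggregates: Near-optimal deterministic parallel and distributed algorithms. *STOC*, 2022.
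- Thorup, M. Quick k-median, k-center, and facility location for sparse graphs. *SIAM J. Comput.*, 2005.

## A. Discussions on the Running Time Lower Bounds

Theorem 1.2 is consistent with the $\Omega(z^2)$ lower bound. When a metric is accessible only through pairwise probes, one assignment query can cost $\Theta(N^2)$ probes.

In $\mathbb R^D$, taking $Y=X$ loses a constant factor. For every fixed $\gamma>0$, approximate nearest neighbor search answers a query with some constant $c$ in time $O(Dn^{1+\gamma})$ (Har-Peled et al., 2012), so Theorem 1.2 applies. We do not obtain a constant ratio in time $\tilde O(nDk)$ in high dimension. Such an algorithm would approximate the closest pair within a constant factor in time $\tilde O(nD)$. Indeed, for $k=1$ and $z=n-2$, the k-means optimum is half the squared closest-pair distance.

## B. Missing Proofs in Sections 2 and 3

### Proof of Lemma 2.1

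**(1)** Number the classes in binary. For each bit position and bit value, query the union of the corresponding classes, if it is nonempty. Each point takes its best answer among the queried sets that exclude its class. Its nearest foreign point belongs to one of these sets.

**(2)** Sample each client independently with probability $1-e^{-1/\theta}$ and query the sample. Record a success for $v$ if the sample is nonempty and $\delta(v)\le cr$. Hitting $B(v,r)$ implies success, and success implies hitting $B(v,cr)$.

A set of $j$ clients is hit with probability $1-e^{-j/\theta}$. This is at least $1-e^{-1-\epsilon}$ for $j\ge(1+\epsilon)\theta$, and less than $1-e^{-1}$ for $j<\theta$. By Hoeffding's inequality, $O(\epsilon^{-2}\log N)$ trials distinguish the two cases for all $v$.

**(3)** Initially all of $A$ is active. Use phases $H=2^{\lceil\log_2N\rceil},\dots,2,1$, halving $H$ each time. In each phase repeat the following $O(\log N)$ times:

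- Sample each active point with probability $1/(2H)$.
- Using (1), add a sampled point to $F$ if its estimated distance to the other sampled points exceeds $cr$, or if there are no others.
- Deactivate all points whose estimated distance to $F$ is at most $c^2r$.

Points of $F$ are more than $r$ apart, and deactivated points are within $c^2r$ of $F$. It remains to show that all points are deactivated.

Let $A_v$ be the set of active points within $cr$ of $v$. We claim that $|A_v|\le H$ for every active $v$ at the start of phase $H$. This holds initially. Suppose $|A_v|>H/2$ in some repetition. For $u\in A_v$, the probability that $u$ is the only sampled point of $A_u\cup A_v$ is at least $\frac1{2H}(1-\frac1{2H})^{2H}\ge\frac1{8H}$. These events are disjoint, and each adds $u$ to $F$ and deactivates $v$. Thus $v$ is deactivated with probability at least $1/16$. With high probability, every point still active after the phase has $|A_v|\le H/2$. After the last phase none is active.

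**(4)** Apply (1) with singleton classes, and join each point to its answer if the estimate is at most $cR$. A point incident to no edge is farther than $R$ from all others. Take a maximal matching, and attach each remaining non-isolated point to a matched neighbor. Any two points in a resulting group are joined by at most three edges.

**(5)** We use Borůvka's method, starting with singleton classes. In each round apply (1), and let every class with a foreign estimate at most $ct$ record one such pair. Retire the classes incident to no pair of this round, and merge the others along the pairs. The number of unretired classes at least halves. Stop when at most one remains. A retired class has no unretired foreign point within distance $t$, so two points within distance $t$ end in the same class.

**(6)** Start with $A=M$. While $|A|\ge2$, apply (1) with singleton classes and record all estimates. The answers define a directed graph with out-degree one and no loops. Keep one point on each cycle, and map every point to the kept point that it reaches. Then $|A|$ at least halves, so at most $2N$ estimates are recorded.

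Suppose $d(u,v)=t>0$ and no estimate lies in $[t/(8N),2ct]$. Call an estimate *short* if it is below $t/(8N)$. While the images of $u$ and $v$ are within $t/4$ of their origins, they are distinct and at most $3t/2$ apart, so their estimates are short. The successor of a point with a short estimate has an estimate at most $ct/(8N)$, which must again be short. Each image therefore moves less than $|A|t/(8N)$ in a round, and less than $t/4$ in total. The images never meet, contradicting termination with $|A|=1$. ∎

### Proof of Lemma 2.2

If $h\le\eta$ at $\mu=B/n$, return that object, which has $u\le2B$. Otherwise, bisection finds multipliers $\mu<\mu'\le\mu+B/n$ whose objects satisfy $h>\eta\ge h'$. We have $u+\mu h\le B$ and $u'+\mu h'\le2B$. Mix the objects so that $\mathbb Eh=\eta$. Then $\mathbb Eu\le2B-\mu\eta\le2B$. ∎

### Proof of Lemma 2.3

On any $q+1$ fractional coordinates there is a nonzero direction preserving all $q$ functions. Move along it until one coordinate becomes integral. To obtain the stated bounds, process the two halves of $E$ recursively, and then reduce the at most $2q$ remaining fractional coordinates in constant time. ∎

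### Proof of Lemma 3.1

There are $O(\log N)$ radii, which gives the query bound. No candidate is accepted at $r_0$, where the threshold is $2n$. A candidate with $d(v,X)^p\le nf$ is accepted at the last radius. Acceptance at $\rho(v)$ and rejection at the preceding radius give
$$|B(v,c\rho(v))|\ge \frac f{\rho(v)^p},\qquad |B(v,\rho(v)/2)|\le\frac{(1+\epsilon/3)^2f}{\rho(v)^p}\le\frac{(1+\epsilon)f}{\rho(v)^p}.$$

Step 2 ensures that $d(v,v')>L\max\{\rho(v),\rho(v')\}$ for distinct $v,v'\in V$. It also ensures that every accepted candidate $v$ is within $c^2L\rho(v)$ of a member of $V$ with no larger radius. Since $L>c+c^2$, for $v\in V$ we have
$$B(v,c\rho(v))\subseteq Q_v\subseteq B(v,c^2\rho(v)).$$
The site $s$ obtained from $v$ satisfies $d(x_v,s)\le c^3\rho(v)$, and hence $d(v,s)\le2c^3\rho(v)$. Properties (P1), (P2) and (P3) now follow from $2c^3+c^2\le a$, $L-4c^3\ge10ca$ and $c^2L+2c^3\le b$, respectively.

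For (P4), let $Z=\min_{o\in Y}\sum_{x\in Q_v}d(x,o)^p$. A uniform $y\in Q_v$ satisfies $\mathbb E\sum_{x\in Q_v}d(x,y)^p\le2^pZ$. With high probability, one of the trials has sum at most $2^{p+1}Z$. Since $L\ge4c^2$, the drawn point nearest to a client of $Q_v$ is the one drawn from $Q_v$. Scores are therefore accurate within a factor $c^p$, and $\sum_{x\in Q_v}d(x,x_v)^p\lesssim Z$.

For any $o\in Y$, the triangle inequality now gives $|Q_v|d(x_v,o)^p\lesssim\sum_{x\in Q_v}d(x,o)^p$. Finally, $d(s,o)\le(c+1)d(x_v,o)$. ∎

### Proof of Lemma 3.2

Let $O$ be the set of centers that serve a client in an optimal solution. Each $o\in O$ has $d(o,X)^p\le U\le nf$, so (P3) applies. Put $\phi(x)=\min\{(2d(x,O))^p,\lambda\}$. Then
$$\sum_x\phi(x)+f|O|\le2^pU+\lambda z+fk.\tag{2}$$
Deleting a center with $|B(o,\lambda^{1/p}/2)|\le f/\lambda$ does not increase the left side. Delete all such centers and update $\phi$. Every remaining $o$ has $\rho(o)\le T$, since otherwise (P3) would give $|B(o,\lambda^{1/p}/2)|<f/\lambda$. Hence $s(o)\in F$.

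**A comparison solution.** Let $S^\circ$ agree with the algorithm on groups, and let it open an isolated site exactly when that site is $s(o)$ for some $o\in O$. Let $I^\circ$ be the clients it serves.

If $\phi(x)<\lambda$ and $o$ is nearest to $x$, then $d(x,s(o))\le(b+1)T$. Thus $x$ lies in a cell whose site is within $2R$ of $s(o)$. If that site is isolated, it equals $s(o)$. Consequently $\phi(x)=\lambda$ for all $x\notin I^\circ$. Also, each core of $F$ lies in its own cell.

Say that $o\in O$ is *attached* to $s\in F$ if $d(o,s)\le2ar_s$. By (P2), a center is attached to at most one site. If exactly one center is attached to a site of $S^\circ$, call both *matched*. Let $J$ be the number of unmatched centers of $O$, and put
$$\Phi=\sum_{x\in I^\circ}\phi(x)+fJ.$$

**Paying for the centers.** If no center is attached to $s\in F$, every $x\in Q_s$ has $d(x,O)>ar_s$. Hence
$$\sum_{x\in Q_s}\phi(x)\ge f\min\{2,\lambda/r_s^p\}.$$
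This is at least $3f/4$, and at least $2f$ if $s$ is safe. We give each unmatched $s\in S^\circ$ a share of $\Phi$ as follows.

- If at least two centers are attached to $s$, take $2f$ from them.
- If none is attached and $s$ is safe, take $2f$ from its core.
- If none is attached and $s$ is unsafe and in a group, take $3f/4$ from its core. The group contains a site $t\notin S^\circ$. Take $f$ from a center attached to $t$ if there is one, and $3f/4$ from $Q_t$ otherwise.
- If none is attached and $s$ is unsafe and isolated, take $3f/4$ from its core and $f$ from a center $o$ with $s(o)=s$. This center is attached to no site, because every other site is farther than $3R-bT>2aT$ from it.

All centers used here are unmatched. The shares are disjoint, and each is at least $3f/2$. Thus $f$ times the number of unmatched sites of $S^\circ$ is at most $2\Phi/3$. Cancelling the matched pairs gives
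$$\sum_{x\in I^\circ}\phi(x)+f|O|-f|S^\circ|\ge\Phi/3.\tag{3}$$

**Paying for the distances.** We show that $\sum_{x\in I^\circ}d(x,S^\circ)^p\lesssim\Phi$. Every served client is within $O(T)$ of $S^\circ$, which handles those with $\phi(x)=\lambda$.

For any other client $x$, let $o$ be its nearest center in $O$. We have $d(o,S^\circ)\lesssim\rho(o)$. Indeed, either $s(o)$ is open, or it is an unsafe member of a group, in which case $T\lesssim r_{s(o)}\le\rho(o)$. If $d(x,o)>\rho(o)/2$, it follows that $d(x,S^\circ)^p\lesssim\phi(x)$.

For each $o$, at most $4f/(3\rho(o)^p)$ clients remain, and each costs $\lesssim\phi(x)+d(o,S^\circ)^p$. If $o$ is unmatched, the second terms sum to $\lesssim f$.

Suppose $o$ is matched to $s$. Then $r_s\lesssim\rho(o)$: either $s=s(o)$, or $10car_s<d(s,s(o))\le2ar_s+b\rho(o)$. By (P1) and (P4), the second terms sum to
$$\lesssim|Q_s|\,d(o,s)^p\lesssim\sum_{x\in Q_s}d(x,o)^p\lesssim\sum_{x\in Q_s}\phi(x).$$
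The last step holds because, on $Q_s$, we have $d(x,o)\le3ar_s\le3aT$, while every other center is farther than $ar_s$. Since the cores are disjoint, the claimed bound follows.

**Comparison with the algorithm.** Charge a served client in an isolated cell $\delta(x)^p$. Charge a client in a group cell the $p$-th power of its distance to the open group sites. These charges bound the true costs from above.

On $I^\circ$ the charges are $\lesssim d(x,S^\circ)^p$. For isolated cells this follows from $S^\circ\subseteq F$. A client in a group cell is within $O(T)$ of an open group site and farther than $2R$ from every isolated site.

Choose $\Gamma$ so that the total charge on $I^\circ$ is at most $\Gamma\Phi/3$. This is possible because $S^\circ$ does not depend on $\Gamma$. By (2) and (3), the comparison solution satisfies
$$\text{charge}/\Gamma+f|S|+\lambda\,\mathrm{out}\le2^pU+\lambda z+fk.$$
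Step 4 minimizes the left side over all choices for the isolated sites, so the output satisfies this inequality too. ∎

### Proof of Lemma 3.3

Let $(S_1,w_1)$ and $(S_2,w_2)$ have probabilities $1-\beta$ and $\beta$, where $\beta\le1/2$. Regard $S_1$ and $S_2$ as disjoint copies. Query each nonempty $S_i$ to obtain $\pi_i$ and $\delta_i$.

If both sets are nonempty, pair each $t\in\pi_2(S_1)$ with a preimage in $S_1$ of least $\delta_2$. Each pair, and each unpaired center, is a *move*. Write $e(s)$ for the move containing $s$. Given values $y_e\in[0,1]$, open $s\in S_1$ if $y_{e(s)}<1$, and open $t\in S_2$ if $y_{e(t)}>0$. With $w_0=\min\{w_1,w_2\}$, set
$$w(x)=w_0(x)+(1-y_{e(\pi_1(x))})(w_1-w_0)(x)+y_{e(\pi_2(x))}(w_2-w_0)(x).$$
Terms that refer to an empty $S_i$ are zero.

At least one member of every pair is open. If $w_0(x)>0$ and $s=\pi_1(x)$ is closed, then $\pi_2(s)$ or its partner is open. Both are within $2\delta_2(s)\le2c(\delta_1(x)+\delta_2(x))$ of $s$. The cost is therefore at most the affine function
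$$\sum_x\Bigl[w_1\delta_1^p+y_{e(\pi_1)}w_0\bigl(\delta_1+2c(\delta_1+\delta_2)\bigr)^p+y_{e(\pi_2)}(w_2-w_0)\delta_2^p\Bigr],$$
where all terms are evaluated at $x$. At $y\equiv\beta$ this is $\lesssim\mathrm{cost}_1+\beta\,\mathrm{cost}_2\lesssim\mathbb E\,\mathrm{cost}$.

The outlier mass is also affine in $y$, as is $\sum_{s\in S_1}(1-y_{e(s)})+\sum_{t\in S_2}y_{e(t)}$. At $y\equiv\beta$ these equal $\mathbb E\,\mathrm{out}$ and $\mathbb E|S|$. Apply Lemma 2.3 to the three functions. The number of open centers exceeds the last function by at most one per fractional move, hence by at most three. ∎

### Proof of Lemma 3.4

Put $B=2^pU$ and fix $\lambda\in[2B/n,4B]$. Apply Lemma 2.2 to Algorithm 2 with multiplier $f\in[B/n,2B+\lambda n]$ and
$$u=\mathrm{cost}/\Gamma+\lambda(\mathrm{out}-z),\qquad h=|S|-k,\qquad\eta=0.$$
At the upper endpoint, Lemma 3.2 gives $h<1$, hence $h\le0$. We obtain a mixture with $\mathbb E|S|\le k$ and
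$$\mathbb E\,\mathrm{cost}/\Gamma+\lambda(\mathbb E\,\mathrm{out}-z)\le2B.$$

Apply Lemma 2.2 again, now with multiplier $\lambda$, bound $2B$, $u=\mathbb E\,\mathrm{cost}/\Gamma$, $h=\mathbb E\,\mathrm{out}-z$ and $\eta=1/2$. At $\lambda=4B$ we have $h\le1/2$. The result is a mixture of two such mixtures, with mean cost at most $4B\Gamma$ and mean outlier mass at most $z+1/2$.

Apply Lemma 3.3 to each inner mixture and then to the outer one. This gives at most $k+6$ centers, $\mathrm{out}\le z+1/2$ and cost $\lesssim U$. Algorithm 2 was called $O(\log^2N)$ times. ∎

### Proof of Lemma 3.5

Let $O$ be an optimal solution. Let $P_o$ be the inliers served by $o$, each going to a nearest center, and put $n_o=|P_o|$. Stability implies that $|O|=k$ and every $n_o\ge1$. At most $2^pU/\rho(o)^p$ points of $P_o$ lie outside $B(o,\rho(o)/2)$. Since $2^pU=\epsilon f$, (P3) gives
$$n_o\le(1+2\epsilon)f/\rho(o)^p\le2f/\rho(o)^p.\tag{4}$$

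**The optimal centers are far apart.** Suppose $d(o,o')\le10g\rho(o)$ for some $o'\ne o$. Closing $o$ and sending $P_o$ to $o'$ gives cost at most $2^p(U+2(10g)^pf)=\kappa U$, contradicting stability. Thus
$$d(o,o')>10g\max\{\rho(o),\rho(o')\}.\tag{5}$$
In particular, $G=\{s(o):o\in O\}$ has exactly $k$ sites. The balls $B(o,2g\rho(o))$ are disjoint, and every inlier in such a ball belongs to $P_o$.

**Few outliers are near the optimal centers.** Let $Z_o$ be the outliers in $B(o,2g\rho(o))$. Let $o_0$ have the smallest cluster, of size $n_0$. Then
$$\sum_{o\ne o_0}|Z_o|<n_0.\tag{6}$$
Otherwise we could close $o_0$ and replace its cluster by $n_0$ of these outliers. By (4), each costs at most $2(2g)^pf/n_0$, so the total cost would be at most $\kappa U$.

**Moving to the sites is cheap.** For $o\ne o_0$, the core of $s(o)$ lies in $B(o,2g\rho(o))$, and so in $P_o\cup Z_o$. It has at least $f/\rho(o)^p\ge n_o/2$ clients. By (P4) and (4),
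$$n_od(o,s(o))^p\lesssim\sum_{x\in P_o}d(x,o)^p+|Z_o|f/n_0.$$
For $o_0$, the left side is at most $2b^pf$. Summing and using (6) gives
$$\sum_on_od(o,s(o))^p\lesssim U.\tag{7}$$

**Few centers have a second site nearby.** Let $\tau=d(G,F\setminus G)$, with $\tau=\infty$ if $G=F$. Call $o$ *crowded* if some site $t\ne s(o)$ has $d(t,s(o))\le g\rho(o)$. By (5), such a site is outside $G$. Hence $\tau\le g\rho(o)$ for every crowded $o$.

By (P1) and (P2), the cores of both $s(o)$ and $t$ lie in $B(o,2g\rho(o))$. One of these two sites, say $u$, has $d(u,o)>5car_u$. Each client of $Q_u$ is then farther than $r_u$ from $o$, so at most $U/r_u^p\le f/(2r_u^p)$ of them are inliers. Since $r_u\le g\rho(o)$,
$$|Z_o|\ge\frac f{2r_u^p}\ge\frac{n_o}{4g^p}\ge\frac{n_0}{4g^p}.$$
By (6), at most $1+4g^p\le5g^p$ centers are crowded.

**The configuration.** Use the sites $G$ and choose masses as follows.

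- For crowded $o$, put total mass $f/\rho(o)^p$ on $Q_{s(o)}$.
- For uncrowded $o$, give mass one to each $x\in P_o$ whose cell belongs to $s(o')$ for some uncrowded $o'$. Call the other clients of $P_o$ *lost*.

The two rules use different cells. The first has price at most $(ca)^pf$ per crowded center. The second has price $\lesssim U$, by (7) and $\delta(x)\le c\,d(x,s(o))$. The total price is therefore at most $C_1U$ for a constant $C_1$.

It remains to bound the shortfall in mass. By (4), a crowded cluster contributes at most $2\epsilon f/\rho(o)^p\le2\epsilon g^pf/\tau^p$.

Consider a lost client $x\in P_o$ in the cell of $t$. We have $d(t,s(o))\ge\tau$. This is immediate if $t\notin G$. Otherwise $t=s(o')$ with $o'$ crowded, and (5) gives $d(t,s(o))\ge g\rho(o')\ge\tau$. Moreover,
$$d(t,s(o))\le(c+1)d(x,s(o))\le2c\,d(x,o)+g\rho(o)/2.$$
Since $o$ is uncrowded, the last term is less than $d(t,s(o))/2$. Thus $d(x,o)\ge\tau/(4c)$, and at most $(4c)^pU/\tau^p$ clients are lost. The total shortfall is at most
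$$\bigl(10g^{2p}+(2c)^p\bigr)\frac{\epsilon f}{\tau^p}\le\frac f{(2c\tau)^p}.\tag{8}$$

If $\tau^p>4f$, this is below $1/4$ and no link is needed. Otherwise, (P1) and (P2) give $\tau\ge(f/n)^{1/p}$, so links were computed at a scale in $[\tau,2\tau]$. They connect a closest pair between $G$ and $F\setminus G$. One of them has exactly one endpoint in $G$ and length at most $2c\tau$. Its bonus covers (8). ∎

### Proof of Lemma 3.6

Within each cell, shift the mass of the configuration in Lemma 3.5 to the clients of least $\delta$. The value is unchanged and the price does not increase. The configuration then fits within the prefixes of step 1.

For a given $\mu$, the best contribution of a cell is obtained by taking the clients of its prefix with $\delta(x)^p\le\mu$. Sort the cells by contribution. Without a link, take the best $k$ cells. For each orientation $(s,t)$ of a link, take $s$ and the best $k-1$ cells other than $s$ and $t$, if there are enough. Prefix sums evaluate each option in constant time. Thus step 2 is solved exactly in $\tilde O(N)$ time per multiplier.

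Put $h=n-z-\frac14-\text{value}$. By (1), $|h|\le n$. Comparison with Lemma 3.5 gives $\text{price}+\mu h\le W$, so $h\le1/4$ at $\mu=4W$. Lemma 2.2 with $\eta=1/4$ gives a mixture of two configurations with mean value at least $n-z-\frac12$ and mean price at most $2W$.

Let their site sets be $G_1$ and $G_2$. On cells of $G_1\cap G_2$, use the mean masses. Pair $G_1\setminus G_2$ with $G_2\setminus G_1$ arbitrarily. Form one block from the choice of link and the at most four pairs that contain an endpoint of either link. Every other pair is its own block.

Each block may independently follow either configuration. Every such choice has exactly $k$ sites and a valid link, and each option of a block has price at most $4W$. Apply Lemma 2.3 to the value and the price, starting from the mixture probabilities. Give each of the at most two fractional blocks its option of larger value. The result has value at least $n-z-\frac12$ and price at most $10W$. Now apply (1). ∎

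### Proof of Lemma 3.7

Fix $\theta>0$. Run the ball test $(r,\theta/2,1)$, and let $F$ be a $4c^2r$-net of the accepted candidates. Put $R=5c^5r$. Define cells by a query on $F$, keeping the clients with $\delta(x)\le R$; if $F$ is empty there are no cells. The core $B(s,cr)$ of each $s\in F$ lies in its cell and has at least $\theta/2$ clients.

Compute a $3R$-grouping of $F$. Open one site per group to serve all its cells. Open an isolated site if and only if its cell has at least $\theta$ clients. This gives centers $S$ serving a set $I$ within radius $O(r)$. We claim that
$$(n-z-|I|)+\theta(|S|-k)\le0.\tag{9}$$

From the given cover, delete the balls with fewer than $\theta$ clients. Let $O$ be the remaining centers and $I^*$ the union of their balls. Then $|I^*|-\theta|O|\ge n-z-\theta k$. Each $o\in O$ has a site $s(o)$ within $4c^4r$.

As in Lemma 3.2, let $(S^\circ,I^\circ)$ agree with the algorithm on groups and open precisely the isolated sites of the form $s(o)$. Then $I^*\subseteq I^\circ$. A ball $B(o,r)$ meets at most one core, and if $s(o)$ is isolated it meets no core of another site.

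Charge an open isolated site to a center that maps to it. Charge a group to a center whose ball meets one of its cores, if there is one. Otherwise, two of its cores contain at least $\theta$ clients of $I^\circ\setminus I^*$. No center is charged twice, so
$$\theta|S^\circ|\le\theta|O|+|I^\circ|-|I^*|.$$
The algorithm's choices for isolated sites maximize $|I|-\theta|S|$, which proves (9).

Apply Lemma 2.2 with $B=1/4$, $h=|S|-k$, $\eta=0$ and $\theta\le n+1$. It gives a mixture of $(S_1,I_1)$ and $(S_2,I_2)$ with $\mathbb E|S|\le k$ and $\mathbb E|I|\ge n-z-\frac12$.

If a center of $S_2$ shares a client with a center of $S_1$, merge it into one such center. This partitions the centers into bundles. Assign each client of $I_2$ to the bundle of its $S_2$-center, and each client of $I_1\setminus I_2$ to the bundle of its $S_1$-center. One center serves each bundle within radius $O(r)$.

Give weight one to bundles with centers from both solutions. Give every other bundle the probability of its solution. The weights sum to at most $k$, and the weighted number of clients is at least $\mathbb E|I|$. The $k$ largest bundles therefore contain at least $n-z-\frac12$ clients, hence at least $n-z$. ∎

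### Proof of Theorem 1.2

Given $U>0$, put $U_j=\kappa^jU$. Run Center-Reduction$(k-j,U_j)$ for $0\le j\le\min\{5,k-1\}$. If $k\ge7$, also run Lemma 3.4 with $(k-6,U_6)$. Each run keeps its stated time bound even if its hypothesis is false. Ignore runs that do not return between one and $k$ centers.

Evaluate each output with one query, summing the $n-z$ smallest values $\delta(x)^p$. *Accept* $U$ if some sum is at most $C_2U$, for a sufficiently large constant $C_2$. This query also identifies the $z$ outliers and assigns the inliers.

Every $U\ge OPT_k$ is accepted. If $k\ge7$ and $OPT_{k-j}\le U_j$ for all $j\le6$, Lemma 3.4 applies. Otherwise, since $OPT_0=\infty$, some $j\le\min\{5,k-1\}$ satisfies $OPT_{k-j}\le U_j$ and $OPT_{k-j-1}>\kappa U_j$. Then Lemma 3.6 applies.

To find $U$, compute the scales of Lemma 2.1(6). If none is positive, all distances are zero. Otherwise, sort the numbers $2^i\ell^p$, where $\ell$ is a positive scale and $|i|\le C_3\log N$. For a large enough constant $C_3$, this list has two properties.

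- If $OPT_k>0$, it contains a number in $[OPT_k,2OPT_k]$. This holds because $t^p\le OPT_k\le nt^p$ for the largest inlier distance $t$ of an optimal solution.
- Its least element, multiplied by $C_2$, is below the $p$-th power of every positive distance.

Binary search finds an accepted value that is either the least element or follows a rejected value. Rejected values are below $OPT_k$. The returned cost is therefore at most $2C_2OPT_k$ if $OPT_k>0$, and is zero if $OPT_k=0$. For k-center, use the same search on radii with Lemma 3.7.

There are $O(\log N)$ trials with $O(\log^6N)$ queries each. Everything else consists of polylogarithmically many rounds of sampling, sorting, prefix sums, pointer jumping, connected components, maximal matching and Lemma 2.3, on $\tilde O(N)$ items. Each has a standard randomized implementation with $\tilde O(N)$ work and polylogarithmic depth. ∎

### Proof of Theorem 1.1

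Dijkstra's algorithm, started simultaneously from all vertices of $A$, answers a query with $c=1$ in time $O(m\log m)$. Apply Theorem 1.2, noting that $N\le m+1$. ∎

### Proof of Theorem 1.3

For undirected graphs with polynomially bounded positive integer lengths and any fixed $\epsilon>0$, Rozhoň et al. (2022) compute a $(1+\epsilon)$-approximate single-source shortest-path tree with $\tilde O(m)$ work and polylogarithmic depth. Contract $A$ to one source and compute such a tree. Pointer jumping gives the length of each tree path and its original endpoint in $A$. This answers a query with $c=2$, and Theorem 1.2 applies. ∎
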